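# Signal Recovery from Pooling Representations by Linear Algebra

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the recovery guarantees of Bruna, Szlam and LeCun for $\ell_p$ pooling, $p=1,2,\infty$: their lower Lipschitz bounds, and the theorem to which these bounds lead, that a redundant random layer is invertible. The invertibility proof uses only linear algebra and the fact that a nonzero polynomial is nonzero almost everywhere. In dimension $N$ it needs $2N-1$ pools for $p=2$. For $p=1,\infty$ it needs $2N$ pools in place of the original $4N$, and this number is optimal.

## 1 Introduction

A layer of a deep network commonly applies a bank of linear filters and then replaces each group of responses by a single number. Bruna, Szlam and LeCun (2013), hereafter BSL, asked when these numbers still determine the input. They bounded the lower Lipschitz constants of such layers, and concluded that a layer with enough random filters is invertible with probability one. We take this conclusion as their main theorem, and we prove both it and the pooling bounds behind it.

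### 1.1 $\ell_p$ pooling and maxout

Consider $K$ pools of $L$ filters in $\mathbb R^N$, and let the filters of pool $k$ be the columns of an $N\times L$ matrix $F_k$. The $\ell_p$ pooling and maxout operators are
$$P_p(x)_k=\|F_k^Tx\|_p,\qquad MO(x)_k=\max_{j\le L}\,(F_k^Tx)_j,\qquad k=1,\dots,K.$$
Since $P_p(-x)=P_p(x)$, recovery from $P_p$ is understood up to sign.

The theorem of BSL (Propositions 2.8 and B.3) concerns independent Gaussian filters. It asserts almost sure recovery when $K\ge 4N$ for $p=1,\infty$, when $K\ge 2N-1$ for $p=2$, and when $K\ge 2N+1$ for maxout.

### 1.2 Phase reconstruction

For $L=1$ this is real phase retrieval. There, any $2N-1$ filters suffice provided every $N$ of them are independent (Balan et al., 2006), and stability is well understood (Balan and Wang, 2013; Bandeira et al., 2014).

For larger pools, a problem studied by Cahill et al. (2013), independence is no longer enough. Three generic orthonormal bases of $\mathbb R^2$, used as pools, give $P_2(x)=(\|x\|,\|x\|,\|x\|)$. The argument of BSL for $p=2$ uses randomness only through independence of the filters, so it is incomplete.

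The complete proofs known to us of results of this kind bound the dimension of the set of bad filters. For quadratic measurements, Edidin (2015) obtains $2N-1$ for generic projections, and Wang and Xu (2016) obtain it for generic symmetric matrices of prescribed ranks. Both use the dimension theory of complex varieties and a comparison between real and complex dimension.

Dym and Gortler (2022) use the dimension theory of semialgebraic sets to show that $2N+1$ generic measurements suffice for a wide class of separating families, including piecewise linear ones. The same method gives $2N$ for the related max filters (Cahill et al., 2022; Mixon and Qaddura, 2022).

### 1.3 Switches and minors

Two observations let us dispense with these theories.

For $p=1,\infty$ and for maxout, fix the switches, that is, the places where the maxima are attained. The difference of two outputs is then linear in the pair $(x,y)\in\mathbb R^{2N}$. Each random pool supplies a new independent equation until $x-y$ or $x+y$ is determined, and this takes at most $2N$ pools.

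For $p=2$, a certain $N\times(2N-1)$ matrix depending linearly on $u\in\mathbb R^N$ must have full rank for all $u\ne0$. It has $\binom{2N-1}{N}$ maximal minors, exactly as many as there are monomials of degree $N$ in $u$. A single example shows that the minors almost surely span these monomials, so they cannot all vanish at a nonzero $u$.

### 1.4 Contributions of this work

Our main contribution is the proof of Theorem 2.4 in Appendix A.4, which carries out these two observations. Its injectivity statements depend on no other result in this paper or in BSL. The only outside fact is that a nonzero real polynomial vanishes on a set of Lebesgue measure zero. The count $2N$ is the one that dimension counting predicts; the point here is the elementary proof.

Several ingredients have precedents. The first observation adapts the usual proof that a Gaussian matrix is invertible. The rank criterion in the second is due to Edidin (2015, Theorem 1.1) and Wang and Xu (2016, Theorem 2.1). Determinantal tests for $2N-1$ bilinear equations are classical in the theory of hyperdeterminants of boundary format (Gelfand et al., 1994, Chapter 14), and generic independence of maximal minors belongs to the theory of Eagon and Northcott (1962). Our example is checked with the interpolation points of Chung and Yao (1977). None of these results is assumed.

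We also prove the Lipschitz bounds of BSL for $P_1$, $P_2$ and $P_\infty$. Here we keep their geometric ideas, bisection and angles between cones, along with the splitting into $x-y$ and $x+y$ from phase retrieval. The proofs are condensed and no longer rely on the theorem of Balan and Wang. They show that the $\ell_2$ constant is attained, and they slightly improve the other two.

The corollaries of BSL on Lipschitz constants for rectified pooling and maxout do not hold as stated. Section 2.1.3 gives counterexamples and what we can prove in their place.

## 2 Injectivity and Stability of Pooling Operators

Write $\mathcal F=(F_1,\dots,F_K)$ for the family of all $M=KL$ filters, and $\|\cdot\|$ for the Euclidean norm. For a family $G$ of vectors, viewed as the columns of a matrix, $\lambda_-(G)$ and $\lambda_+(G)$ are the minimum and maximum of $\|G^Tx\|$ over unit vectors $x\in\mathbb R^N$. Both are zero for the empty family. A subscript $\Omega$ keeps the vectors, or the coordinates, indexed by $\Omega$. Distance up to sign is
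$$d(x,y)=\min(\|x-y\|,\|x+y\|).$$

The operators $\Phi=P_\infty,\,P_1,\,MO$ all have the form
$$\Phi(x)_k=\max_{w\in E}\,\langle F_kw,x\rangle, \tag{1}$$
with $E=\{\pm e_1,\dots,\pm e_L\}$, $\{-1,1\}^L$ and $\{e_1,\dots,e_L\}$ respectively. In each case the elements of $E$ have the same nonzero length. Hence any two of them are equal, opposite or linearly independent. A *switch* is a tuple $s\in E^K$.

### 2.1 $\ell_p$ Pooling

#### 2.1.1 $\ell_2$ pooling

Let $\mathcal Q_2$ be the compact set of families $(F_1U_1,\dots,F_KU_K)$ with each $U_k$ an orthogonal $L\times L$ matrix. Put
$$A_2^2=\min_{\mathcal F'\in\mathcal Q_2}\ \min_{\Omega\subseteq\{1,\dots,M\}}\ \big(\lambda_-^2(\mathcal F'_\Omega)+\lambda_-^2(\mathcal F'_{\Omega^c})\big).$$

**Proposition 2.1.** *For all $x,y$,*
$$A_2\,d(x,y)\le\|P_2(x)-P_2(y)\|\le\lambda_+(\mathcal F)\,d(x,y).$$
*The lower bound is attained by a pair with $d(x,y)=1$.*

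The inequalities are Proposition 2.4 of BSL. The case $L=1$ is the theorem of Balan and Wang.

#### 2.1.2 $\ell_\infty$ and $\ell_1$ pooling

Let $p\in\{1,\infty\}$. A switch $s$ defines the cone
$$\mathcal C_s=\{x:\ |\langle F_ks_k,x\rangle|=P_p(x)_k\ \text{for all }k\}.$$
For a set $\Omega$ of pools, let $\mathcal F|_\Omega$ consist of all their filters, and let $\mathcal F_{s,\Omega}=(F_ks_k)_{k\in\Omega}$.

For sets of vectors $X,Y$, let $\angle(X,Y)$ be the infimum of $\arccos\frac{|\langle a,b\rangle|}{\|a\|\|b\|}$ over nonzero $a\in X$ and $b\in Y$, or $\pi/2$ if there is no such pair. Given switches $s,t$ and a set $T$ of pools, define
$$\Lambda_\Omega=\lambda_-(\mathcal F|_\Omega)\,\sin\angle\big(\mathcal F_{s,\Omega}^T\mathcal C_s,\ \mathcal F_{t,\Omega}^T\mathcal C_t\big),$$
$$\mu(T)=\min_{\Omega\subseteq T}\big(\lambda_-^2(\mathcal F_{s,\Omega})+\lambda_-^2(\mathcal F_{s,T\setminus\Omega})\big),\qquad \nu(T)=\min_{\Omega\subseteq T}\big(\Lambda_\Omega^2+\Lambda_{T\setminus\Omega}^2\big).$$

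**Proposition 2.2.** *Let $x\in\mathcal C_s$ and $y\in\mathcal C_t$, and let $J$ be any set of pools on which $s$ and $t$ agree. With $c_\infty=1/L$ and $c_1=1$,*
$$\|P_p(x)-P_p(y)\|^2\ge\Big(\mu(J)+\frac{c_p}{2}\,\nu(J^c)\Big)\,d(x,y)^2 .$$

Minimizing over the switches that occur gives a global bound. Let $\mathcal J=\{k:s_k=t_k\}$. For $p=\infty$, the choice $J=\mathcal J$ gives Proposition 2.6 of BSL, with $1/(2L)$ in place of $1/(4L)$. We read their notation as their proofs do: the first term involves the selected filters, and the second a partition of $\mathcal J^c$.

For $p=1$, the choices $J=\mathcal J$ and $J=\emptyset$ give their Corollary B.2, whose constant is
$$\max\Big\{\mu(\mathcal J)^{1/2},\ \tfrac12\,\nu(\{1,\dots,K\})^{1/2}\Big\}.$$

#### 2.1.3 Rectification and maxout

Rectified pooling with thresholds $\alpha_k\in\mathbb R^L$ is $R_p(x)_k=\|(F_k^Tx-\alpha_k)_+\|_p$. Two examples show that the constants stated by BSL in this setting need correction. Both have $N=1$, where $\lambda_-^2$ is the sum of the squares of the filters.

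First take one pool with filters $(1,-1)$ and thresholds $(0,-1)$, so that $R_2(x)=\|(x_+,(1-x)_+)\|$. Every input activates a filter, so the lower constant in their Corollary 2.5 equals $1$. Yet $R_2(2)=R_2(-1)$. The same pair violates their Proposition 2.2 on rectification without pooling, since $\|(2,0)-(0,2)\|<3$. Correct bounds without pooling are given by Puthawala et al. (2020) and Freeman and Haider (2025).

Next take pools $(1,0)$ and $(0,-3)$ with zero thresholds, so that $MO(x)=R_\infty(x)=(x_+,3(-x)_+)$. The switch cones are the two half-lines, ignoring the tie at $0$. The constants $A(s,s')$ in their Corollaries 2.7 and B.1 are $1$, $3$ and $\sqrt{10/8}$, with minimum $1$. Yet the outputs at $9$ and $-1$ are at distance $\sqrt{90}<10$.

The latter two corollaries can be repaired by changing one factor. The operators $\Phi=MO,\,R_\infty,\,R_1$ satisfy
$$\Phi(x)_k=\max_{w\in E}\langle w,F_k^Tx-\alpha_k\rangle,$$
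with $E=\{e_1,\dots,e_L\}$, $\{0,e_1,\dots,e_L\}$ and $\{0,1\}^L$ respectively, and $\alpha_k=0$ for $MO$. Let $\mathcal D_s$ be the set of inputs for which these maxima are attained at $s\in E^K$.

**Proposition 2.3.** *Given switches $s,t$, let $J=\{k:s_k=t_k\}$ and $\beta=\angle(\Phi(\mathcal D_s)_{J^c},\Phi(\mathcal D_t)_{J^c})$. Let $\gamma\ge0$ satisfy $\|\Phi(z)_{J^c}\|\ge\gamma\|z\|$ on $\mathcal D_s\cup\mathcal D_t$. Then for $x\in\mathcal D_s$ and $y\in\mathcal D_t$,*
$$\|\Phi(x)-\Phi(y)\|^2\ge\Big(\lambda_-^2(\mathcal F_{s,J})+\tfrac14\gamma^2\sin^2\beta\Big)\|x-y\|^2 .$$

BSL have $L^{-1/2}\lambda_-(\mathcal F|_{J^c})$ in place of $\gamma$, a value justified only when absolute values are pooled.

For $R_2$ we have only a partial substitute. With zero thresholds, keep the pools in which $x$ and $y$ activate the same filters, and set the inactive filters to zero. On these pools $R_2$ and $P_2$ agree at both inputs, so the lower bound of Proposition 2.1 for this smaller family applies to the pair.

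### 2.2 Random Pooling Operators

We now state the main result, proved in Appendix A.4.

**Theorem 2.4.** *Let $N,L\ge1$, and let the filters be independent standard Gaussian vectors in $\mathbb R^N$. The following hold with probability one.*

1. *If $K\ge2N$, then $P_1$ and $P_\infty$ are injective up to sign, and $MO$ is injective.*
2. *If $K\ge2N-1$, then $P_2$ is injective up to sign.*

*In each case the operator has a positive lower Lipschitz bound, with respect to $d(x,y)$ for $P_p$ and to $\|x-y\|$ for $MO$.*

The exceptional filters form a Lebesgue null set, so the conclusion holds for any joint distribution with a density. The number $2N-1$ is already necessary when $L=1$ (Balan et al., 2006). The number $2N$ cannot be lowered either.

**Proposition 2.5.** *Let $N,L\ge2$ and $K\le2N-1$. For Gaussian filters, each of $P_1$, $P_\infty$ and $MO$ has positive probability of taking the same value at two linearly independent inputs.*

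## 3 Conclusion

The invertibility of random pooling comes down to a rank count for the piecewise linear operators and to one determinant for $\ell_2$ pooling. Neither argument needs Lipschitz bounds, principal angles or algebraic geometry, and neither depends on the size of the pools.

These proofs show that the inverse of a random layer is Lipschitz, but they do not estimate the typical size of its constant. Like the theorem of BSL, they do not cover random rectified layers. There a pool may be silent on both inputs, and then it supplies no equation.

## A Proofs of the results in Section 2

### A.1 Proof of Proposition 2.1

For $a,b\in\mathbb R^L$ we have
$$(\|a\|-\|b\|)^2=\min_\Pi\big(\|\Pi(a-b)\|^2+\|(I-\Pi)(a+b)\|^2\big),$$
where $\Pi$ ranges over orthogonal projections. Indeed, the expression being minimized is $\|a-Rb\|^2$ for the isometry $R=2\Pi-I$, so it is at least $(\|a\|-\|b\|)^2$. Equality holds for the reflection exchanging the directions of $a$ and $b$. If these directions coincide or one vector is zero, take $R=I$.

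Every $\Pi$ projects onto the span of some columns of an orthogonal matrix. Summing over pools, with $u=x-y$ and $v=x+y$, therefore gives
$$\|P_2(x)-P_2(y)\|^2=\min_{\mathcal F'\in\mathcal Q_2,\ \Omega}\big(\|(\mathcal F'_\Omega)^Tu\|^2+\|(\mathcal F'_{\Omega^c})^Tv\|^2\big).$$
The lower bound follows because $\|u\|,\|v\|\ge d(x,y)$. Since $u,v$ can be chosen freely, it is attained: take $\mathcal F',\Omega$ realizing $A_2$, and unit vectors $u,v$ realizing the two values of $\lambda_-$. Taking $\Omega$ full or empty gives the upper bound. $\square$

### A.2 Proof of Proposition 2.2

If $a\in X$, $b\in Y$ and $\beta=\angle(X,Y)$, then $2|\langle a,b\rangle|\le(\|a\|^2+\|b\|^2)\cos\beta$. Since $1-\cos\beta\ge\frac12\sin^2\beta$,
$$\|a\pm b\|^2\ge\tfrac12\sin^2\beta\,\big(\|a\|^2+\|b\|^2\big). \tag{2}$$

Put $a_k=\langle F_ks_k,x\rangle$ and $b_k=\langle F_kt_k,y\rangle$. Split each of $J$ and $J^c$ according to whether $a_kb_k\ge0$. Each of the four parts $\Omega$ contributes $\|a_\Omega\pm b_\Omega\|^2$, with a single sign, to
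$$\|P_p(x)-P_p(y)\|^2=\sum_k(|a_k|-|b_k|)^2 .$$

If $\Omega\subseteq J$, the contribution is $\|\mathcal F_{s,\Omega}^T(x\pm y)\|^2\ge\lambda_-^2(\mathcal F_{s,\Omega})\,d(x,y)^2$.

If $\Omega\subseteq J^c$, use (2) and the inequality $\|z\|_p^2\ge c_p\|z\|^2$ on $\mathbb R^L$. The contribution is at least
$$\tfrac{c_p}2\Lambda_\Omega^2\big(\|x\|^2+\|y\|^2\big)\ge\tfrac{c_p}2\Lambda_\Omega^2\,d(x,y)^2 .$$
Adding the four contributions proves the claim. $\square$

### A.3 Proof of Proposition 2.3

On $J$ the thresholds cancel, so $(\Phi(x)-\Phi(y))_J=\mathcal F_{s,J}^T(x-y)$. By (2), the squared norm on $J^c$ is at least $\frac12\gamma^2\sin^2\beta\,(\|x\|^2+\|y\|^2)$. Finally, $\|x\|^2+\|y\|^2\ge\frac12\|x-y\|^2$. $\square$

### A.4 Proof of Theorem 2.4

**Part 1.** Write $\Phi$ as in (1). Fix $s,t\in E^K$ before drawing the filters, and define in $\mathbb R^{2N}$
$$r_k=(F_ks_k,\,-F_kt_k),\qquad W_k=\operatorname{span}(r_1,\dots,r_k),\qquad D_\pm=\{(g,\pm g):g\in\mathbb R^N\},$$
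with $W_0=\{0\}$. The linear map $F_k\mapsto r_k$ has range $D_-$ if $s_k=t_k$, and range $D_+$ if $s_k=-t_k$. Otherwise $s_k,t_k$ are independent and its range is $\mathbb R^{2N}$.

Draw the pools one at a time. If $W_{k-1}$ contains neither $D_+$ nor $D_-$, then the matrices $F_k$ with $r_k\in W_{k-1}$ form a proper subspace. In that case $\dim W_k=\dim W_{k-1}+1$ almost surely. After $2N$ such increases the span is all of $\mathbb R^{2N}$. As $K\ge2N$, it follows that $W_K$ almost surely contains $D_+$ or $D_-$.

For maxout, $s_k=-t_k$ never occurs, so every range contains $D_-$. The same argument with $D_-$ alone gives $W_K\supseteq D_-$.

There are finitely many pairs $(s,t)$, so almost surely these inclusions hold for all of them at once. Now take any $x,y$, and let $s,t$ attain the maxima in (1) at $x$ and $y$. Then
$$\Phi(x)_k-\Phi(y)_k=\langle r_k,(x,y)\rangle .$$
Choose the sign for which $D_\pm\subseteq W_K$, taking minus for maxout. Each coordinate of $x\pm y$ is the inner product of $(x,y)$ with a fixed vector of $D_\pm$, and that vector is a linear combination of the $r_k$. Hence
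$$x\pm y=C_{s,t}\,\big(\Phi(x)-\Phi(y)\big)$$
for a matrix $C_{s,t}$ depending only on $s,t$ and the filters. This proves injectivity, with lower Lipschitz bound $1/\max_{s,t}\|C_{s,t}\|_{\mathrm{op}}$.

**Part 2.** It suffices to treat $K=2N-1$. Put $Q_k=F_kF_k^T$, so that
$$P_2(x)_k^2-P_2(y)_k^2=\langle Q_k(x-y),\,x+y\rangle .$$
Thus $P_2$ is injective up to sign provided $Q_1u,\dots,Q_Ku$ span $\mathbb R^N$ for every $u\ne0$.

For each $N$-element set $S\subseteq\{1,\dots,K\}$, let
$$\Delta_S(u)=\det\,(Q_ku)_{k\in S}.$$
These are $\binom{2N-1}{N}$ homogeneous polynomials of degree $N$ in $N$ variables. The space of all such polynomials also has dimension $\binom{2N-1}{N}$. So the coefficients of the $\Delta_S$ form a square matrix, whose determinant $\delta(\mathcal F)$ is a polynomial in the entries of the filters.

If $\delta(\mathcal F)\neq0$, then each monomial $u_i^N$ is a linear combination of the $\Delta_S$. For every $u\ne0$ some $\Delta_S(u)$ is then nonzero, and the $Q_ku$ span. A nonzero polynomial is almost surely nonzero, so it remains to exhibit one $\mathcal F$ for which the $\Delta_S$ are linearly independent.

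Take $F_k=(g_k,0,\dots,0)$ with $g_k=(1,k,\dots,k^{N-1})^T$. Any $N$ of the $g_k$ are independent, by the Vandermonde determinant, and
$$\Delta_S(u)=\det\,(g_k)_{k\in S}\ \prod_{k\in S}\langle g_k,u\rangle .$$
For each $N$-element set $T$, choose $u_T\ne0$ orthogonal to the $N-1$ vectors $g_k$ with $k\notin T$. It is orthogonal to no other $g_k$, since any $N$ of them span. Hence $\Delta_S(u_T)\ne0$ exactly when $S=T$, and the $\Delta_S$ are independent. This proves injectivity.

Finally, by Proposition 2.1, $A_2=\|P_2(x)-P_2(y)\|$ for some pair with $d(x,y)=1$. Injectivity therefore gives $A_2>0$. $\square$

### A.5 Proof of Proposition 2.5

It suffices to treat $K=2N-1$. Choose independent $w,w'\in E$, independent $x,y\in\mathbb R^N$, and a matrix $F$ with $F^Tx=w$ and $F^Ty=w'$. The elements of $E$ have equal length. So for the pool $F$, the maxima in (1) at $x$ and $y$ are equal, and they are attained only at $w$ and $w'$ respectively.

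The linear map $r(G)=(Gw,-Gw')$ is onto $\mathbb R^{2N}$, hence open, and $r(F)$ lies in the hyperplane $H=(x,y)^\perp$. We can therefore choose $F_1,\dots,F_{2N-1}$ near $F$ so that the $r(F_k)$ form a basis of $H$, while $w,w'$ remain the unique maximizers at $x,y$ in every pool.

After any sufficiently small perturbation of these pools, the $r(F_k)$ still span a hyperplane, with a normal $(x',y')$ close to $(x,y)$. Then $x',y'$ are independent and have maximizers $w,w'$ in every pool, so
$$\Phi(x')_k-\Phi(y')_k=\langle r(F_k),(x',y')\rangle=0\qquad\text{for all }k.$$
Injectivity thus fails on a nonempty open set of filters, which has positive Gaussian measure. $\square$
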